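\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{aspt}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bKL}{\bar D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Average-KL Performance Bounds for Continuous Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted reinforcement learning (RL) for a uniformly elliptic diffusion with bounded coefficients, where the action enters both the drift and the noise. For bounded advantage rates, we prove that the error of the TRPO/PPO surrogate is at most a constant times the KL-divergence between the two policies, averaged over the states visited by the current policy. The bound holds for every discount rate and initial law, and the new policy need only be measurable. Its order in the divergence and in the discount rate is optimal. This improves a theorem of Zhao, Tang and Yao, which involves the square root of the maximal divergence and requires a large discount rate. The main step is an entropy inequality of Girsanov type for the occupation measures of two diffusions whose path laws may be mutually singular. For stable dynamics we also obtain a bound that is uniform as the discount rate vanishes.
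\end{abstract}

\section{Introduction}
Trust region and proximal policy optimization (TRPO/PPO, \cite{TRPO,PPO}) are among the most widely used methods in reinforcement learning (RL). They replace the performance $\eta(\hat\pi)$ of a candidate policy by a local approximation $L^\pi(\hat\pi)$, which can be estimated from data generated by the current policy $\pi$. Their justification is a bound on the error of this approximation. The classical bounds for Markov decision processes (MDPs) degenerate as the time step shrinks, so systems that evolve in continuous time need a separate analysis.

\medskip
For dynamics given by a stochastic differential equation (SDE) and a discount rate $\beta$, Zhao, Tang and Yao \cite[Theorem 5]{ZTY} give the bound
\begin{equation}\label{old}
\eta(\hat\pi)\ge L^\pi(\hat\pi)-C(\mu,\pi,\hat\pi)\max\big(D_{\max},\sqrt{D_{\max}}\big),\qquad
D_{\max}:=\sup_x\KL\big(\hat\pi(\cdot|x)\|\pi(\cdot|x)\big).
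\end{equation}
It requires $\beta>1+2C_{\tilde b}+2C_{\tilde\sigma}^2$, where $C_{\tilde b}$ and $C_{\tilde\sigma}$ are (one-sided) Lipschitz constants of the dynamics under both policies. It also requires bounded occupation densities, which already fails for a planar Brownian motion started at a point. The constant contains a Sobolev norm that involves the spatial derivatives of $\hat\pi$. Two questions remain.

\medskip\noindent
(\textbf{Q1}) Algorithms use a divergence averaged over visited states. Can the error be bounded by the first power of the \emph{average} KL-divergence, with a constant that does not depend on $\hat\pi$?

\medskip\noindent
(\textbf{Q2}) Is there a bound for every $\beta>0$? Is there one that survives the limit $\beta\to0$, as asked in \cite[Section 5]{ZTY}?

\medskip\noindent
\textbf{Main contributions}. We answer both questions. Let $d^\pi_\mu$ be the discounted occupation measure of $\pi$, and let $\Omega$ be the largest oscillation of its $q$-value over actions. Without a regularizer, Theorem \ref{perf} gives
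\begin{equation}\label{new}
|\eta(\hat\pi)-L^\pi(\hat\pi)|\le C\,\Omega\,\frac{1+\beta}{\beta^2}\;
\E_{x\sim\beta d^\pi_\mu}\KL\big(\hat\pi(\cdot|x)\|\pi(\cdot|x)\big)
\end{equation}
for all $\beta>0$, all initial laws $\mu$ and all measurable $\hat\pi$. There are versions for regularized and unbounded rewards. Our conditions on the dynamics are strictly weaker than those behind \eqref{old}, and both the power of the divergence and the factor $(1+\beta)/\beta^2$ are optimal. For stable dynamics, Theorem \ref{erg} bounds the error in the normalized performance $\beta\eta$ uniformly in $\beta\le1$.

The obstacle is the control of the noise. Two policies then typically have mutually singular path laws, and Girsanov's theorem gives nothing. We show that the entropy bound which it would have given nevertheless holds for the occupation measures (Theorem \ref{ent}).

\medskip\noindent
\textbf{Related works}. The exploratory formulation is due to \cite{WZZ}, and the $q$-value to \cite{JZ}. A finite-horizon surrogate bound, with the action in the drift only, appears in \cite{Score}. More recently, \cite{HQZZ} extends the performance-difference formula to unbounded coefficients and proves convergence of policy gradient methods for large $\beta$; \cite{YDT} proves convergence of a proximal method when $\beta$ is large and the action has a small effect on the noise. We make neither restriction, but we study one policy update and not the convergence of the iterates.

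For MDPs, the bound in \cite{TRPO}, which builds on \cite{KL02}, is linear in the maximal divergence; \cite{CPO} uses the square root of the average divergence times a supremum over states; \cite{Shi} obtains the average divergence when the initial distribution is bounded below; and \cite{DG} treats vanishing discount.

For diffusions with different diffusion matrices, \cite{BRS16} bounds the relative entropy of the marginals in terms of the divergence of the difference of the matrices and the logarithmic gradient of one density; \cite{BRS18} studies stationary laws through the Poisson equation. The estimate of \cite[Theorem 3.1]{RW} removes the logarithmic gradient. It assumes that both matrices are Lipschitz, and uses supremum norms of their difference and of its divergence. Theorem \ref{ent} involves no derivatives and no supremum norms, and one matrix is only measurable. It does not contain those results, which concern other measures and allow unbounded drifts.

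Our proof builds on the weight properties of Green functions found in \cite{FS,Esc}. We prove the versions we need in Appendix \ref{appA}, and claim no novelty for them; see also \cite{LZ} for parabolic Hessian estimates weighted by diffusion marginals. The new step is the passage from these linear estimates to an inequality for perturbations of any size, in Appendix \ref{appB}.

\medskip\noindent
\textbf{Organization of the paper}. Section \ref{s2} sets up the model, and Section \ref{s3} states the three theorems. Section \ref{s4} gives their algorithmic consequences and two examples that show sharpness. Section \ref{s5} lists what remains open. Full proofs are in the appendices.

\medskip\noindent
\textbf{Notation}. We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and Lebesgue measure, $A\circ B$ for the inner product of matrices, and $P(g):=\int g\dd P$. For probability measures, $\KL(P\|P'):=\int\log(\mathrm dP/\mathrm dP')\dd P$, and the Hellinger distance is given by $H^2(P,P'):=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Recall that $H^2(P,P')$ is at most $\KL(P\|P')$, and at most the total mass $\|P-P'\|_1$ of $|P-P'|$.

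\section{Formulation and Preliminaries}\label{s2}
\textbf{Continuous RL}. The state space is $\R^n$, and the action space $\mathcal A$ carries a reference measure $\mathrm da$. The drift $b(x,a)$ and the diffusion matrix $\Sigma(x,a)=\sigma\sigma^\top(x,a)$ are measurable. A policy is a measurable family of probability densities $\pi(\cdot|x)$ on $\mathcal A$. Its state process solves
\begin{equation}\label{sde}
\mathrm dX_t=b^\pi(X_t)\dd t+\Sigma^\pi(X_t)^{1/2}\dd B_t,\qquad X_0\sim\mu,
\end{equation}
where $b^\pi(x):=\int b(x,a)\pi(a|x)\dd a$ and $\Sigma^\pi(x):=\int\Sigma(x,a)\pi(a|x)\dd a$. Throughout, $\pi$ is the current policy and $\hat\pi$ is the candidate, with state process $\hat X$.

\begin{aspt}\label{A1}
(i) For some $\Lambda\ge1$ and all $x,a$, we have $|b(x,a)|\le\Lambda$ and $\Lambda^{-1}I\le\Sigma(x,a)\le\Lambda I$.\\
(ii) For the current policy, $|\Sigma^\pi(x)-\Sigma^\pi(y)|\le\omega(|x-y|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.
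\end{aspt}

The hypotheses of \cite[Theorem 5]{ZTY} include (i), and imply (ii) for every policy with a linear $\omega$. Under Assumption \ref{A1}, the SDE for $\pi$ is well posed in law \cite[Chapter 7]{SV}. The SDE for $\hat\pi$ has a time-homogeneous Markov family of weak solutions \cite{Kr73}; we fix any such family. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(n,\Lambda,\omega)$ and may change from line to line.

\medskip\noindent
\textbf{Occupation measures}. Define the probability measure
\[
\nu(E):=\beta d^\pi_\mu(E)=\beta\,\E\int_0^\infty e^{-\beta t}1_E(X_t)\dd t,
\]
and let $\G u:=\frac12\Sigma^\pi\circ\nabla^2u+b^\pi\cdot\nabla u$. Define $\hat\nu$ and $\hat\G$ from $\hat\pi$ in the same way. By It\^o's formula,
\begin{equation}\label{dyn}
\nu(\beta u-\G u)=\beta\mu(u)=\hat\nu(\beta u-\hat\G u),\qquad u\in C_c^2(\R^n).
\end{equation}
A cutoff extends each identity to those $u\in C^2\cap L^1(\mu)$ for which $u,\nabla u,\nabla^2u$ are integrable against the occupation measure concerned.

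\medskip\noindent
\textbf{Performance metric}. Given a reward $r$, a regularizer $p$ and a temperature $\gamma\ge0$, let
\[
r^\pi(x):=\int\big[r(x,a)+\gamma p(x,a,\pi(\cdot|x))\big]\pi(a|x)\dd a,\qquad
V(x):=\E_x\int_0^\infty e^{-\beta t}r^\pi(X_t)\dd t .
\]
The performance is $\eta(\pi):=\mu(V)=\beta^{-1}\nu(r^\pi)$, and likewise $\eta(\hat\pi)=\beta^{-1}\hat\nu(r^{\hat\pi})$. The next condition only ensures that the objects below are well defined.

\begin{aspt}\label{A2}
$V\in C^2\cap L^1(\mu)$ solves $\beta V-\G V=r^\pi$, and $V,\nabla V,\nabla^2V,r^{\hat\pi}\in L^1(\nu+\hat\nu)$.
\end{aspt}

If $b^\pi,\Sigma^\pi,r^\pi$ are bounded and uniformly H\"older continuous, then $V$ is a classical solution with $V,\nabla V,\nabla^2V$ bounded \cite[Chapter 4]{Kr96}. Assumption \ref{A2} then holds whenever $r^{\hat\pi}$ is bounded.

\medskip\noindent
\textbf{$q$-value and local approximation}. Set
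\begin{align*}
q(x,a)&:=r(x,a)+b(x,a)\cdot\nabla V(x)+\tfrac12\Sigma(x,a)\circ\nabla^2V(x)-\beta V(x),\\
f(x)&:=\int\big[q(x,a)+\gamma p(x,a,\hat\pi(\cdot|x))\big]\hat\pi(a|x)\dd a=(r^{\hat\pi}+\hat\G V-\beta V)(x).
\end{align*}
Note that $f=0$ when $\hat\pi=\pi$. Taking $u=V$ in \eqref{dyn} gives the performance-difference formula $\eta(\hat\pi)=\eta(\pi)+\beta^{-1}\hat\nu(f)$ of \cite[Theorem 2]{ZTY}. The local approximation is $L^\pi(\hat\pi):=\eta(\pi)+\beta^{-1}\nu(f)$, so
\begin{equation}\label{gap}
\beta\big(\eta(\hat\pi)-L^\pi(\hat\pi)\big)=\hat\nu(f)-\nu(f).
\end{equation}

\noindent
\textbf{Distances between policies}. Let
\[
\delta(x):=\frac12\int|\hat\pi(a|x)-\pi(a|x)|\dd a,\qquad \cE:=\nu(\delta^2),\qquad
\bKL:=\E_{x\sim\nu}\KL\big(\hat\pi(\cdot|x)\|\pi(\cdot|x)\big).
\]
Pinsker's inequality gives $\cE\le\frac12\bKL$, and this remains true if the arguments of $\KL$ are exchanged.

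\section{Main Results}\label{s3}
By \eqref{gap}, the problem is to compare $\nu$ with $\hat\nu$. We do so in Section \ref{s31}, deduce the performance bound in Section \ref{s32}, and turn to small $\beta$ in Section \ref{s33}.

\subsection{Entropy Inequality for Occupation Measures}\label{s31}
\begin{thm}\label{ent}
Under Assumption \ref{A1}, for every $\beta>0$ and every initial law $\mu$,
\begin{equation}\label{entineq}
\KL(\nu\|\hat\nu)\le C\int_{\R^n}\Big[\Big(1+\frac1\beta\Big)|\Sigma^{\hat\pi}-\Sigma^\pi|^2+\frac1\beta|b^{\hat\pi}-b^\pi|^2\Big]\dd\nu .
\end{equation}
In particular, $\KL(\nu\|\hat\nu)\le\kappa\,\cE$, where $\kappa:=C_0(1+1/\beta)$ and $C_0=C_0(n,\Lambda,\omega)\ge1$.
\end{thm}

\noindent\textit{Outline of the proof} (details in Appendix \ref{B1}). Take first $\beta=1$ and a deterministic initial state. The density of $\nu$ is locally a Muckenhoupt weight, which gives second-derivative estimates for $1-\G$ in norms weighted by $\nu$. By duality, $\mathrm d\hat\nu/\mathrm d\nu-1$ is controlled by the difference of the coefficients multiplied by $\mathrm d\hat\nu/\mathrm d\nu$. A Calder\'on--Zygmund decomposition removes this last factor, provided the difference is small on average over every unit cube. The other unit cubes are avoided by switching back to $\pi$ when one of them is hit. This yields a Hellinger bound, which we upgrade to entropy. The chain rule and scaling then give all $\beta$ and $\mu$.

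\medskip
When $\Sigma^{\hat\pi}=\Sigma^\pi$, inequality \eqref{entineq} follows from Girsanov's theorem. Our proof uses only the bounds on the averaged coefficients and the continuity of $\Sigma^\pi$, so it applies to any such pair of diffusions. The continuity cannot simply be deleted: for $n\ge3$, one measurable uniformly elliptic matrix can generate two different diffusions \cite{Nad}.

\subsection{Performance-Difference Bound}\label{s32}
The next theorem answers (\textbf{Q1}) and the first half of (\textbf{Q2}).

\begin{thm}\label{perf}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\beta>0$, and take $\kappa$ from Theorem \ref{ent}.

\noindent(a) For any regularizer,
\[
\beta|\eta(\hat\pi)-L^\pi(\hat\pi)|\le\min\Big\{\sqrt{2\kappa\cE}\,\|f\|_{L^2(\nu+\hat\nu)},\ \ 2\sqrt{\kappa\cE}\,\|f\|_{L^2(\nu)}+\kappa\cE\|f\|_\infty\Big\}.
\]
(b) If $\gamma=0$ and $\Omega:=\sup_x\operatorname{osc}_aq(x,a)<\infty$, then
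\[
|\eta(\hat\pi)-L^\pi(\hat\pi)|\le C_*\,\cE\le\tfrac12C_*\bKL,\qquad C_*:=3C_0\,\Omega\,\frac{1+\beta}{\beta^2}.
\]
(c) If $p(x,a,\pi)=-\log\pi(a)$, and $\Omega:=\sup_x\operatorname{osc}_a[q(x,a)-\gamma\log\pi(a|x)]$ and $D_{\max}$ are finite, then
\[
|\eta(\hat\pi)-L^\pi(\hat\pi)|\le2C_0\,(\Omega+\gamma+\gamma D_{\max})\,\frac{1+\beta}{\beta^2}\,\bKL .
\]
\end{thm}

See Appendix \ref{B2} for the proof. The quantity $\Omega$ plays the role of the maximal advantage in \cite{TRPO}, and takes the place of the norm $\|\nabla f\|_{L^2(\mathrm dx)}$ in \eqref{old}. It depends on the current policy alone. It is finite under the H\"older condition stated after Assumption \ref{A2}, if $r$ and $\gamma\log\pi$ are bounded. For unbounded rewards, part (a) still gives a second-order bound: if $|f|\le\Omega(\cdot)\delta$, its first term is at most $\sqrt{2\kappa\cE}\,\|\delta\|_\infty\|\Omega(\cdot)\|_{L^2(\nu+\hat\nu)}$.

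\subsection{Vanishing Discount}\label{s33}
As $\beta\to0$, the quantity that corresponds to the long-run average reward is $\beta\eta$. Example 2 below shows that Assumptions \ref{A1} and \ref{A2} allow no uniform bound on its error that tends to zero with $\cE$. We therefore add a stability condition.

\begin{aspt}\label{A3}
There are $\Lambda'\ge1$ and $\alpha\in(0,1)$ such that:\\
(i) $x\cdot b^\pi(x)$ and $x\cdot b^{\hat\pi}(x)$ are at most $-|x|/\Lambda'$ for $|x|\ge\Lambda'$, and $\int e^{|x|/\Lambda'}\dd\mu\le\Lambda'$;\\
(ii) $b^\pi,\Sigma^\pi,r^\pi$ have $C^\alpha(\R^n)$ norms at most $\Lambda'$, and $|r^{\hat\pi}-r^\pi|\le\Lambda'\delta$.
\end{aspt}

The last inequality holds when $r$ is bounded and $\gamma=0$. It also holds for bounded $r$ and the entropy regularizer, when the policy densities are bounded above and away from zero. Condition (ii) implies Assumption \ref{A2}. The candidate policy may still be discontinuous.

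\begin{thm}\label{erg}
Under Assumptions \ref{A1} and \ref{A3}, there is $C=C(n,\Lambda,\Lambda',\alpha)$ such that for all $\beta\in(0,1]$,
\begin{equation}\label{erg1}
\int(1+|x|)\dd|\hat\nu-\nu|\le C\sqrt\cE,\qquad H^2(\nu,\hat\nu)\le C\,\cE\log(e/\cE),
\end{equation}
and
\begin{equation}\label{erg2}
\beta|\eta(\hat\pi)-L^\pi(\hat\pi)|\le C\min\big\{\|\delta\|_\infty\sqrt\cE,\ \cE\log^2(e/\cE)\big\}.
\end{equation}
\end{thm}

The right-hand sides are read as $0$ when $\cE=0$. The constant depends only on the data, and no norm of $V$ or $q$ is hidden in it. The proof is in Appendix \ref{B3}.

\section{Algorithms and Examples}\label{s4}
\subsection{Policy Improvement}
Let $\gamma=0$, and suppose that Theorem \ref{perf}(b) applies to the policies considered.

\medskip\noindent
\textbf{PPO with an average-KL penalty}. For any $C_{\rm pen}\ge C_*/2$, the function
\[
\hat\pi\mapsto L^\pi(\hat\pi)-C_{\rm pen}\bKL
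\]
lies below $\eta$ and equals $\eta(\pi)$ at $\hat\pi=\pi$. Every update that increases it, within any policy class, therefore increases $\eta$. Both terms are expectations under the current policy. This is the objective of the linear-KL algorithm in \cite[Appendix C]{ZTY}, for which no guarantee was given there. Our guarantee concerns exact expectations and a large enough penalty; it does not cover the adaptive choice of the penalty.

\medskip\noindent
\textbf{Conservative updates}. Suppose that a policy $\pi'$, for instance a discontinuous greedy one, has $g:=L^\pi(\pi')-\eta(\pi)>0$. The mixture $\hat\pi=(1-t)\pi+t\pi'$ has $L^\pi(\hat\pi)=\eta(\pi)+tg$ and $\cE\le t^2$. Since $g\le\Omega/\beta\le C_*$, we may take $t=g/(2C_*)$, and obtain
\[
\eta(\hat\pi)\ge\eta(\pi)+\frac{g^2}{4C_*}.
\]
This is the analogue for controlled diffusions of the guarantee in \cite{KL02}.

\subsection{Examples}
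Let $n=1$, $X_0=0$, $\mathcal A=\{-1,1\}$ and $\gamma=0$. Let $\pi$ be uniform, and let $\hat\pi(1|x)=\frac12(1+\epsilon1_{x>0})$ with $0<\epsilon\le\frac12$. Then $\bKL\le\epsilon^2\nu(\R_+)$. For the rewards $r(x,a)=\pm a$ we have $V=0$, $\Omega=2$ and $f=\pm\epsilon1_{x>0}$. The mass $\nu(\R_+)$ is the value at $0$ of the bounded $C^1$ solution of $\beta u-\G u=\beta1_{x>0}$, and similarly for $\hat\nu$. Below, this solution is a constant plus an exponential on each half-line.

\medskip\noindent
\textbf{Example 1: control of the noise}. Take $b=0$, $\Sigma(x,a)=2+a$ and $r=a$. The two path laws are mutually singular. With $\varsigma:=\sqrt{1+\epsilon/2}$, we find $\nu(\R_+)=\frac12$ and $\hat\nu(\R_+)=1/(1+\varsigma)$. By \eqref{gap},
\[
L^\pi(\hat\pi)-\eta(\hat\pi)=\frac{\epsilon^2}{4\beta(1+\varsigma)^2}\ge\frac{\bKL}{9\beta}.
\]
Letting $\epsilon\to0$ shows that no higher power of $\bKL$ is possible in \eqref{new}.

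\medskip\noindent
\textbf{Example 2: control of the drift}. Take $\Sigma=1$, $b(x,a)=4a-1$, $r=-a$ and $\epsilon=\frac12$. Then $b^\pi=-1$, while $b^{\hat\pi}(x)=\operatorname{sign}x$ for $x\neq0$. Hence $\hat\nu(\R_+)=\frac12$ and $\nu(\R_+)=\frac12(1-(1+2\beta)^{-1/2})\le\beta/2$. So $\bKL\le\beta/8$, and for $\beta\le1$,
\[
L^\pi(\hat\pi)-\eta(\hat\pi)=\frac1{4\beta\sqrt{1+2\beta}}\ge\frac{\bKL}{\beta^2}.
\]
Together, the examples show that the factor $(1+\beta)/\beta^2$ has the right order for all $\beta$, even if only the lower bound on $\eta(\hat\pi)$ is wanted.

\section{Conclusion and Further Works}\label{s5}
The average KL-divergence controls the error of the TRPO/PPO surrogate at every discount rate, also when the action affects the noise. Three points remain open. We keep the bounded drift and uniform ellipticity assumed for \eqref{old}, so linear-quadratic models are not covered. The constant $C_0$ comes from singular integral estimates, and we have not tracked its dependence on the dimension. Finally, we do not know the best power of the logarithm in \eqref{erg2}.

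\appendix
\section{Occupation Densities as Weights}\label{appA}
In the appendices we abbreviate $b^\pi,\Sigma^\pi,b^{\hat\pi},\Sigma^{\hat\pi}$ to $b,\Sigma,\hat b,\hat\Sigma$, and the letters $p$ and $r$ denote an exponent and a length. Cubes have sides parallel to the axes, and $\av g_Q$ is the Lebesgue average of $g$ over $Q$. Until the end of Lemma \ref{upgrade}, we take $\beta=1$ and start both processes at a point $x_0$.

Call an It\^o process $\mathrm dY_t=b_t\dd t+\Sigma_t^{1/2}\dd B_t$ \emph{elliptic} if its coefficients are progressively measurable with $|b_t|\le\Lambda$ and $\Lambda^{-1}I\le\Sigma_t\le\Lambda I$. It need not be Markov. Its occupation measure is $m(E):=\E\int_0^\infty e^{-t}1_E(Y_t)\dd t$. Put $s_0:=(n+1)/n$.

\begin{lem}\label{ell}
Let $Y$ be elliptic. For radii $r\le R$ and cubes $Q$ of side at most $R$, the following hold with constants depending only on $(n,\Lambda,R)$.

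\noindent(a) If $S$ is a stopping time and $T:=\inf\{t\ge S:|Y_t-Y_S|\ge r\}$, then $\E\int_S^Te^{-t}\dd t\ge cr^2\,\E e^{-S}$.

\noindent(b) (Doubling.) $m(B_{2r}(x))\le Cm(B_r(x))$ for all $x$.

\noindent(c) $m$ has a density, also written $m$, and $\av{m^{s_0}}_Q^{1/s_0}\le C\av m_Q$. In particular, $m\in L^{s_0}(\R^n)$.

\noindent(d) $m>0$ a.e., and $\av{m^{-c}}_Q\le C\av m_Q^{-c}$.
\end{lem}

\begin{proof}
(a) Apply It\^o's formula to $e^{-t}(r^2-|Y_t-Y_S|^2)$ on $[S,T]$. This process starts at $r^2e^{-S}$ and ends at $0$, and its drift is at most $Ce^{-t}$ in absolute value.

(b) Take the center to be $0$. Let $z(x):=(1-|x|^2/(9r^2))_+$ and $\psi:=z^k$ with $k\ge3$. With $\G_t:=\frac12\Sigma_t\circ\nabla^2+b_t\cdot\nabla$,
\[
\G_t\psi-\psi=\frac{2k(k-1)}{81r^4}z^{k-2}\,x^\top\Sigma_tx-\frac{k}{9r^2}z^{k-1}(\operatorname{tr}\Sigma_t+2b_t\cdot x)-z^k .
\]
For a large fixed $k$, this is at least $r^{-2}z^{k-2}$ when $|x|\ge r$, and at least $-Cr^{-2}$ when $|x|<r$. By It\^o's formula, $\E\int_0^\infty e^{-t}(\G_t\psi-\psi)(Y_t)\dd t=-\E\psi(Y_0)\le0$. Since $z\ge5/9$ on $B_{2r}$, we get $m(B_{2r}\setminus B_r)\le Cm(B_r)$. By chaining, every ball has positive mass.

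(c) We use Krylov's estimate \cite[Section 2.2]{Kr80} in its rescaled form: if $g\ge0$ and $T$ is the first exit time from $B_{2r}$ after a stopping time $S$, then
\[
\E\Big[\int_S^Tg(Y_t)\dd t\,\Big|\,\mathcal F_S\Big]\le Cr^2\av{g^{n+1}}_{B_{2r}}^{1/(n+1)} .
\]
Let $S_1$ be the first hitting time of $\bar B_r$, let $T_j$ be the first exit time from $B_{2r}$ after $S_j$, and let $S_{j+1}$ be the first return to $\bar B_r$ after $T_j$. Set $Z:=\sum_j\E e^{-S_j}$. By (a), $m(B_{2r})\ge cr^2Z$. For $g\ge0$ supported in $B_r$, it follows that
\[
m(g)\le Cr^2Z\av{g^{n+1}}_{B_{2r}}^{1/(n+1)}\le Cm(B_{2r})\av{g^{n+1}}_{B_{2r}}^{1/(n+1)}.
\]
Duality and (b) give the inequality in (c). Summing over unit cubes gives $m\in L^{s_0}(\R^n)$.

(d) We first record a standard iteration. By (b), the average of $m$ over a dyadic subcube of $Q$ is at least $c_0$ times the average over its parent, for some $c_0\in(0,1)$. Let $\theta,\chi\in(0,1)$, and suppose that
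\begin{quote}
$(*)$ in each dyadic subcube $Q'$ of $Q$, including $Q$, the maximal dyadic subcubes $Q''$ with $\av m_{Q''}<\theta\av m_{Q'}$ have total volume at most $\chi|Q'|$.
\end{quote}
Repeat this selection inside each selected cube. By maximality, $\av m_{Q''}\ge c_0\theta\av m_{Q'}$. By Lebesgue differentiation, $m\ge\theta\av m_{Q'}$ a.e.\ on the unselected part of $Q'$. Hence
\begin{equation}\label{iter}
\big|\{x\in Q:m(x)<(c_0\theta)^j\av m_Q\}\big|\le\chi^j|Q|,\qquad j\ge0 .
\end{equation}
Now take $\theta=\frac12$. The unselected part $E$ of $Q'$ has $m(E)\ge\frac12m(Q')$. By (c) and H\"older's inequality, $m(E)\le Cm(Q')(|E|/|Q'|)^{1/(n+1)}$. So $(*)$ holds with a fixed $\chi<1$, and \eqref{iter} gives (d).
\end{proof}

Let $w$ be the density of $\nu$. The continuity of $\Sigma$ improves (d) to Muckenhoupt's $A_2$ condition.

\begin{lem}\label{a2}
For every cube $Q$ of side at most $3$, we have $\av w_Q\av{w^{-1}}_Q\le C$.
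\end{lem}

\begin{proof}
Let $Q$ have center $z$ and side $r\le1$. Substitute $x=z+r\Sigma(z)^{1/2}y$, and set $W(y):=w(x)/\av w_Q$. The cube becomes a set $P\subset B_{R_1}$, where $R_1:=\sqrt{n\Lambda}$, and $\int_PW=|P|\ge\Lambda^{-n/2}$. Put $B:=B_{4R_1}$. By Lemma \ref{ell}(b),(c), $\|W\|_{L^{s_0}(B)}\le C$.

By \eqref{dyn}, $\nu(\G u)\le\nu(u)$ for nonnegative $u\in C_c^\infty$. In the new variables this says that, for $0\le\psi\in C_c^\infty(B)$,
\[
\int W\Delta\psi\le\int_B\big(F_2\circ\nabla^2\psi+F_1\cdot\nabla\psi+F_0\psi\big),
\]
where
\[
F_2:=\big(I-\Sigma(z)^{-1/2}\Sigma(x)\Sigma(z)^{-1/2}\big)W,\qquad F_1:=-2r\Sigma(z)^{-1/2}b(x)W,\qquad F_0:=2r^2W.
\]
On $B$ we have $|F_i|\le\epsilon_rW$, with $\epsilon_r:=C(\omega(Cr)+r)$. Extend the $F_i$ by zero outside $B$. Let $v$ be the convolution of $\sum_{i,j}\partial_{ij}(F_2)_{ij}-\operatorname{div}F_1+F_0$ with the fundamental solution of $\Delta$. The Calder\'on--Zygmund and Young inequalities give $\|v\|_{L^{s_0}(B)}\le C\epsilon_r$.

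The function $W-v$ is superharmonic in $B$ in the sense of distributions. For a.e.\ $y\in P$, the mean value inequality on $B_{2R_1}(y)\supset P$ gives
\[
W(y)-v(y)\ge8\theta-C\epsilon_r,\qquad\text{where }8\theta:=\Lambda^{-n/2}/|B_{2R_1}|.
\]
For small $r$, then, $W\ge4\theta-|v|$ a.e.\ on $P$. By Chebyshev's inequality,
\[
|\{x\in Q:w(x)<2\theta\av w_Q\}|\le C\epsilon_r|Q|.
\]
A subcube on which the average of $w$ is below $\theta\av w_Q$ has at least half of its volume in this set. Since $\theta$ does not depend on $r$, there is $r_0=r_0(n,\Lambda,\omega)$ such that $(*)$ holds with $\chi=c_0\theta/2$ for all cubes of side at most $r_0$. For these cubes, \eqref{iter} gives
\[
\av w_Q\av{w^{-1}}_Q\le\sum_{j\ge0}(c_0\theta)^{-j-1}\chi^j=\frac2{c_0\theta}.
\]
A larger cube splits into a bounded number of such cubes, whose averages are comparable by doubling.
\end{proof}

\begin{lem}\label{cz}
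For $2\le p<\infty$ and $u\in C_c^\infty(\R^n)$,
\[
\|\nabla u\|_{L^p(\nu)}+\|\nabla^2u\|_{L^p(\nu)}\le C_p\|u-\G u\|_{L^p(\nu)} .
\]
\end{lem}

\begin{proof}
All norms are in $L^p(\nu)$, and constants may depend on $p$. Let $g:=u-\G u$. By convexity, $\G|u|^p\ge p|u|^{p-2}u(u-g)$. By \eqref{dyn}, $\nu(\G|u|^p)\le\nu(|u|^p)$. Thus $(p-1)\|u\|^p\le p\|u\|^{p-1}\|g\|$, and
\begin{equation}\label{c0}
\|u\|\le2\|g\| .
\end{equation}

By Lemma \ref{a2}, the restriction of $w$ to a cube of side $3$ extends, by repeated reflection in the faces, to a weight that satisfies the $A_2$ condition on all cubes of $\R^n$ with constant $C$. For such a weight and $p\ge2$, the maximal operator and Calder\'on--Zygmund singular integrals are bounded on the weighted $L^p$ space, with norms controlled by the $A_2$ constant \cite{CF}. Hence, if $v$ is smooth and supported in a cube $Q$ with center $z$ and side at most $1$,
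\[
\|\nabla^2v\|\le C\|\Sigma(z)\circ\nabla^2v\|\le C\|\Sigma\circ\nabla^2v\|+C\omega(\operatorname{diam}Q)\|\nabla^2v\| .
\]
For cubes of a small fixed size the last term can be absorbed. A partition of unity at that scale, with bounded overlap, gives
\begin{equation}\label{c2}
\|\nabla^2u\|\le C(\|g\|+\|\nabla u\|+\|u\|).
\end{equation}

Let $M$ be the maximal operator over balls of radius at most $1$. It is bounded on $L^p(\nu)$, by the same extension applied around each unit cube. Comparing $\nabla u$ with its mollification at scale $\epsilon\le1$ gives $|\nabla u|\le C\epsilon M|\nabla^2u|+C\epsilon^{-1}M|u|$. Therefore $\|\nabla u\|\le C\epsilon\|\nabla^2u\|+C\epsilon^{-1}\|u\|$. Take $\epsilon$ small and combine this with \eqref{c0} and \eqref{c2}.
\end{proof}

\section{Proofs of Main Results (in \S\ref{s3})}\label{appB}
\subsection{Proof of Theorem \ref{ent}}\label{B1}
Let $h:=(|\hat\Sigma-\Sigma|+|\hat b-b|)/(4n\Lambda)$, so that $0\le h\le1$. From now on, unit cubes and dyadic cubes are those of the standard lattice, and $\av g^\nu_Q:=\nu(Q)^{-1}\int_Qg\dd\nu$. We need two lemmas, both for $\beta=1$ and initial state $x_0$.

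\begin{lem}\label{hell}
$H^2(\nu,\hat\nu)\le C\nu(h^2)$.
\end{lem}

\begin{proof}
Fix
\[
s:=\frac{2n+2}{2n+1},\qquad p:=\frac{1+s}2,\qquad p':=\frac p{p-1},\qquad\Phi(t):=\min(t^2,|t|^p).
\]
Thus $1<p<s\le4/3$ and $s/(2-s)=s_0$. A threshold $\lambda\in(0,1)$ will be chosen at the end of Step 3. Until then, no constant depends on it.

\medskip\noindent
\textit{Step 1: an intermediate process.} Let $D$ be the closed union of the unit cubes $Q$ with $\av{h^2}^\nu_Q>\lambda$. Then $\nu(D)\le\nu(h^2)/\lambda$. For $N\ge1$, let $\tau$ be the first time that $\hat X$ is in $D$ or outside $B_N(x_0)$. Let $Y$ follow $\hat X$ until $\tau$, and afterwards follow the diffusion of $\pi$ started at $\hat X_\tau$; see \cite[Section 6.1]{SV} for the construction. (A switch at a deterministic time is used in \cite{RW}.) No constant will depend on $N$.

The process $Y$ is elliptic. Let $m$ be its occupation density, and set
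\[
\rho:=m/w,\qquad k:=h\,1_{B_N(x_0)\setminus D}.
\]
Every unit cube has $\av{k^2}^\nu_Q\le\lambda$. For $u\in C_c^\infty$, It\^o's formula gives
\[
m(u-\G u)=u(x_0)+\E\int_0^\tau e^{-t}(\hat\G-\G)u(Y_t)\dd t .
\]
Subtracting $\nu(u-\G u)=u(x_0)$, we obtain
\begin{equation}\label{dual}
\Big|\int(u-\G u)(\rho-1)\dd\nu\Big|\le C\int(|\nabla u|+|\nabla^2u|)\,k\rho\dd\nu .
\end{equation}
For a cube $Q$ of side at most $1$, H\"older's inequality and Lemmas \ref{ell}(c) and \ref{a2} give
\[
\av{m^sw^{1-s}}_Q\le\av{m^{s_0}}_Q^{2-s}\av{w^{-1}}_Q^{s-1}\le C\av m_Q^s\av w_Q^{1-s}.
\]
After division by $\av w_Q$, this is the reverse H\"older inequality
\begin{equation}\label{rh}
\av{\rho^s}^\nu_Q\le C\big(\av\rho^\nu_Q\big)^s .
\end{equation}

\noindent
\textit{Step 2: duality.} Set $I:=\int\Phi(\rho-1)\dd\nu$ and $J:=\int\Phi(k\rho)\dd\nu$. Since $k$ is bounded with bounded support, \eqref{rh} shows that $J<\infty$. We claim that
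\begin{equation}\label{IJ}
I\le CJ .
\end{equation}
Let $E$ be a bounded set on which $\rho$ is bounded, and let $I_E:=\int_E\Phi(\rho-1)\dd\nu<\infty$. Define $g:=1_E\Phi(\rho-1)/(\rho-1)$, with $g=0$ where $\rho=1$. Checking the cases $|\rho-1|\le1$ and $|\rho-1|>1$ shows that both $g^2$ and $|g|^{p'}$ are at most $1_E\Phi(\rho-1)$.

Since $\Sigma$ is uniformly continuous and uniformly elliptic and $b$ is bounded, $1-\G$ maps $W^{2,t}(\R^n)$ onto $L^t(\R^n)$ for every $1<t<\infty$ \cite[Section 11.6]{Kr08}. Solve $u-\G u=g$ with $t=(n+1)p'$. As $w,m\in L^{s_0}$, the space $L^t(\mathrm dx)$ embeds in $L^{p'}(\nu)$ and in $L^{p'}(m)$. By approximation, \eqref{dual} holds for this $u$, and so does Lemma \ref{cz} with the exponents $2$ and $p'$.

Split the right side of \eqref{dual} into $\{k\rho\le1\}$ and $\{k\rho>1\}$. Use the Cauchy--Schwarz inequality on the first part and H\"older's inequality on the second. This gives
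\[
I_E\le C\big(\|g\|_{L^2(\nu)}J^{1/2}+\|g\|_{L^{p'}(\nu)}J^{1/p}\big)\le C\big(I_E^{1/2}J^{1/2}+I_E^{1/p'}J^{1/p}\big).
\]
Hence $I_E\le CJ$. Letting $E$ increase proves \eqref{IJ}. In particular, $I<\infty$.

\medskip\noindent
\textit{Step 3: absorption.} Let $\mathcal Q$ be the family of maximal dyadic cubes $Q$ of side at most $1$ with $\av{k^2}^\nu_Q>\lambda$. None of them is a unit cube. By maximality and doubling,
\[
\av{k^2}^\nu_Q\le C\lambda\quad(Q\in\mathcal Q),\qquad\sum_{Q\in\mathcal Q}\nu(Q)\le\nu(h^2)/\lambda .
\]
Outside these cubes, $k^2\le\lambda$ a.e. Distinguishing $\rho\le2$ from $\rho>2$, we get there
\[
\Phi(k\rho)\le4h^2+2^p\lambda^{p/2}\Phi(\rho-1).
\]
On $Q\in\mathcal Q$ we use H\"older's inequality and \eqref{rh}. Since $k\le1$ and $ps/(s-p)\ge2$,
\[
\av{\Phi(k\rho)}^\nu_Q\le\av{k^p\rho^p}^\nu_Q\le\big(\av{k^2}^\nu_Q\big)^{1-p/s}\big(\av{\rho^s}^\nu_Q\big)^{p/s}\le C\lambda^{1-p/s}\big(\av\rho^\nu_Q\big)^p .
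\]
Moreover, $(\av\rho^\nu_Q)^p\le\av{\rho^p}^\nu_Q\le2^p\big(1+\av{\Phi(\rho-1)}^\nu_Q\big)$. Multiply by $\nu(Q)$, sum over $\mathcal Q$, and add the contribution from outside. Since $1-p/s\le p/2$, the result is
\[
J\le C\lambda^{-1}\nu(h^2)+C\lambda^{1-p/s}I .
\]
Now fix $\lambda=\lambda(n,\Lambda,\omega)$ so small that the last term can be absorbed in \eqref{IJ}. As $(\sqrt\rho-1)^2\le\min((\rho-1)^2,|\rho-1|)\le\Phi(\rho-1)$, we conclude that
\begin{equation}\label{Hm}
H^2(\nu,m)\le I\le C\nu(h^2).
\end{equation}

\noindent
\textit{Step 4: removing the switch.} The processes $Y$ and $\hat X$ agree until $\tau$, so
\[
H^2(m,\hat\nu)\le\|m-\hat\nu\|_1\le2\,\E e^{-\tau}.
\]
Let $D^*$ be the union of the concentric triples of the unit cubes that make up $D$. By doubling, $\nu(D^*)\le C\nu(D)\le C\nu(h^2)$. Apply Lemma \ref{ell}(a) to $Y$ with $r=1$, taking $S=\tau$ if $Y_\tau\in D$ and $S=\infty$ otherwise. With \eqref{Hm}, this gives
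\[
c\,\E[e^{-\tau};Y_\tau\in D]\le m(D^*)\le2\nu(D^*)+2H^2(\nu,m)\le C\nu(h^2).
\]
The rest of $\E e^{-\tau}$ is at most $\E e^{-\tau_N}$, where $\tau_N$ is the exit time of $\hat X$ from $B_N(x_0)$. The triangle inequality now gives $H^2(\nu,\hat\nu)\le C\nu(h^2)+4\,\E e^{-\tau_N}$. Let $N\to\infty$.
\end{proof}

\begin{lem}\label{upgrade}
$\KL(\nu\|\hat\nu)\le CH^2(\nu,\hat\nu)$.
\end{lem}

\begin{proof}
Let $\hat w$ be the density of $\hat\nu$, and now put $\rho:=\hat w/w$ and $H:=H(\nu,\hat\nu)$. Then
\[
\KL(\nu\|\hat\nu)=\int(\rho-1-\log\rho)\dd\nu .
\]
Select the maximal dyadic cubes $Q$ of side at most $1$ with $\hat\nu(Q)<\nu(Q)/4$, and let $O$ be their union. We have
\begin{equation}\label{O}
\nu(O)/4\le\big(\sqrt{\nu(O)}-\sqrt{\hat\nu(O)}\big)^2\le H^2 .
\end{equation}
Outside $O$ we have $\rho\ge1/4$ a.e., and hence $\rho-1-\log\rho\le C(\sqrt\rho-1)^2$. This region contributes at most $CH^2$.

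On a selected cube, $\int_Q(\rho-1)\dd\nu\le0$, and
\[
-\int_Q\log\rho\dd\nu=\nu(Q)\log\frac{\nu(Q)}{\hat\nu(Q)}+\int_Qw\log\frac w{\av w_Q}\dd x+\int_Qw\log\frac{\av{\hat w}_Q}{\hat w}\dd x .
\]
The second term is at most $C\nu(Q)$, by Lemma \ref{ell}(c). So is the third, by H\"older's inequality with exponents $s_0$ and $n+1$, Lemma \ref{ell}(c) for $w$, and Lemma \ref{ell}(d) for $\hat w$.

It remains to sum the first terms. If $Q$ has side less than $1$, maximality and doubling give $\nu(Q)\le C\hat\nu(Q)$. To treat unit cubes, let $F$ consist of $x_0$ and the closures of the unselected unit cubes. Each point of $F$ lies in the closure of a unit cube $Q'$ with $\nu(Q')\le C\hat\nu(Q')$. For $x_0$, this holds because $\hat\nu(Q')\ge c$ by Lemma \ref{ell}(a),(b). Adjacent unit cubes have comparable masses under each of $\nu$ and $\hat\nu$. Hence every unit cube $Q$ satisfies
\[
\log\frac{\nu(Q)}{\hat\nu(Q)}\le C\big(1+\operatorname{dist}(x,F)\big),\qquad x\in Q .
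\]
Let $\phi\ge0$ be the mollification of $(\operatorname{dist}(\cdot,F)-2)_+$ by a smooth kernel supported in $B_1$. It has bounded first and second derivatives, vanishes near $F$, and satisfies $\phi\ge\operatorname{dist}(\cdot,F)-3$. The coefficients are bounded, so $\nu$ has a finite first moment and \eqref{dyn} applies to $\phi$. Since $\phi(x_0)=0$,
\[
\nu(\phi)=\nu(\G\phi)\le C\nu(\R^n\setminus F)\le C\nu(O).
\]
The selected cubes therefore contribute at most $C\nu(O)+C\nu(\phi)\le C\nu(O)$, and \eqref{O} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ent}]
Let $K(x,\cdot)$ and $\hat K(x,\cdot)$ be the occupation measures of the two policies for discount rate $1$ and initial state $x$. These are Markov kernels. By Lemmas \ref{hell} and \ref{upgrade},
\begin{equation}\label{kern}
\KL\big(K(x,\cdot)\|\hat K(x,\cdot)\big)\le C\,(Kh^2)(x),\qquad x\in\R^n .
\end{equation}

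Now let $\beta\le1$, and let $\mu$ be arbitrary. The resolvent identity reads
\[
\nu=\xi K\quad\text{with }\xi:=\beta\mu+(1-\beta)\nu,\qquad\hat\nu=(\beta\mu+(1-\beta)\hat\nu)\hat K .
\]
Define $\nu_0:=\nu$ and $\nu_{j+1}:=(\beta\mu+(1-\beta)\nu_j)\hat K$. Then $\nu_j-\hat\nu=(1-\beta)^j(\nu-\hat\nu)\hat K^j$, which tends to $0$ in total variation. By data processing, the chain rule, \eqref{kern} and convexity,
\begin{equation}\label{rec}
\begin{aligned}
\KL(\nu\|\nu_{j+1})&\le\KL\big(\xi\,\|\,\beta\mu+(1-\beta)\nu_j\big)+C\xi(Kh^2)\\
&\le(1-\beta)\KL(\nu\|\nu_j)+C\nu(h^2).
\end{aligned}
\end{equation}
Thus $\KL(\nu\|\nu_j)\le C\nu(h^2)/\beta$ for all $j$. Lower semicontinuity gives \eqref{entineq}.

For $\beta>1$, consider $\sqrt\beta X_{t/\beta}$ and $\sqrt\beta\hat X_{t/\beta}$. The first has diffusion matrix $\Sigma(y/\sqrt\beta)$ and drift $\beta^{-1/2}b(y/\sqrt\beta)$, and similarly for the second. These coefficients obey the same bounds $\Lambda$ and $\omega$. The occupation measures at rate $1$ are the images of $\nu$ and $\hat\nu$ under $x\mapsto\sqrt\beta x$. So \eqref{entineq} follows from the case $\beta=1$.

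Finally, Assumption \ref{A1}(i) gives $h\le C\delta$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{perf}}\label{B2}
We use the Hellinger change of measure, as is done in imitation learning \cite{FBM}. Let $w,\hat w$ be the densities of $\nu,\hat\nu$, and let $H:=H(\nu,\hat\nu)$. Write
\[
\hat w-w=(\sqrt{\hat w}+\sqrt w)(\sqrt{\hat w}-\sqrt w)=2\sqrt w(\sqrt{\hat w}-\sqrt w)+(\sqrt{\hat w}-\sqrt w)^2 .
\]
By the Cauchy--Schwarz inequality, every integrable $g$ satisfies
\begin{equation}\label{com}
|\hat\nu(g)-\nu(g)|\le\min\big\{\sqrt2H\|g\|_{L^2(\nu+\hat\nu)},\ 2H\|g\|_{L^2(\nu)}+H^2\|g\|_\infty\big\}.
\end{equation}
Theorem \ref{ent} gives $H^2\le\kappa\cE$, so (a) follows from \eqref{gap}.

For (b), we have $\int q\,\pi\dd a=0$. Hence $f=\int q\,(\hat\pi-\pi)\dd a$ and $|f|\le\Omega\delta\le\Omega$. The second bound in (a) is then at most $(2\sqrt\kappa+\kappa)\Omega\cE\le3\kappa\Omega\cE$.

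For (c), we have $\int(q-\gamma\log\pi)\pi\dd a=0$. Hence
\[
f(x)=\int(q-\gamma\log\pi)(\hat\pi-\pi)\dd a-\gamma\KL\big(\hat\pi(\cdot|x)\|\pi(\cdot|x)\big).
\]
It follows that $\|f\|_{L^2(\nu)}\le\Omega\sqrt\cE+\gamma(D_{\max}\bKL)^{1/2}$ and $\|f\|_\infty\le\Omega+\gamma D_{\max}$. Insert these into (a), and use $\kappa\ge1$, $\cE\le\bKL/2$ and $\sqrt{2D_{\max}}\le1+D_{\max}$. \qed

\subsection{Proof of Theorem \ref{erg}}\label{B3}
Constants now depend on $(n,\Lambda,\Lambda',\alpha)$, and we take $\omega(r)=\Lambda'r^\alpha$. If $\cE=0$, then $\nu=\hat\nu$ by Theorem \ref{ent}. So assume $\cE>0$, and put $\ell:=\log(e/\cE)\ge1$. We keep the notation $K,\hat K,\xi,\nu_j$.

\medskip\noindent
\textit{Step 1: moments and mixing.} Let $U(x):=\exp(\epsilon\sqrt{1+|x|^2})$. For a small fixed $\epsilon$, Assumption \ref{A3}(i) gives $\mu(U^2)\le C$ and $\G U^i\le C-cU^i$ for $i=1,2$, and the same for $\hat\G$. It\^o's formula with localization yields
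\begin{equation}\label{mom}
\nu(U^2)+\hat\nu(U^2)\le C,\qquad PU^i\le\vartheta U^i+C_1\quad(P\in\{K,\hat K\},\ i=1,2),
\end{equation}
with a constant $\vartheta<1$. Write $\|\zeta\|_U:=\int U\dd|\zeta|$. We claim that every signed measure $\zeta$ of total mass zero satisfies
\begin{equation}\label{mix}
\|\zeta P^j\|_U\le Ce^{-cj}\|\zeta\|_U .
\end{equation}

The argument is that of \cite{HM}. Let $S:=U(x)+U(y)$ and $S_0:=4C_1/(1-\vartheta)$. If $S\le S_0$, then $x$ and $y$ lie in a fixed ball. By Lemma \ref{ell}(a),(b), both $P(x,\cdot)$ and $P(y,\cdot)$ give mass at least $c$ to $[0,1]^n$. By Lemma \ref{ell}(d), each has density at least $c$ on three quarters of that cube. Thus $\|P(x,\cdot)-P(y,\cdot)\|_1\le2-2\theta$ for a constant $\theta>0$. With $\lambda:=\theta/(2C_1)$, \eqref{mom} gives
\[
\int(1+\lambda U)\dd|P(x,\cdot)-P(y,\cdot)|\le
\begin{cases}2-\theta+\lambda\vartheta S,&S\le S_0,\\ 2+\lambda\frac{1+\vartheta}2S,&S>S_0.\end{cases}
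\]
In both cases this is at most $(1-c)(2+\lambda S)$. Integrating against $\zeta^+(\mathrm dx)\zeta^-(\mathrm dy)/\zeta^+(\R^n)$ shows that $P$ contracts the norm $\int(1+\lambda U)\dd|\zeta|$ by the factor $1-c$. This proves \eqref{mix}.

\medskip\noindent
\textit{Step 2: the occupation measures.} By \eqref{rec}, $H^2(\nu,\nu_j)\le Cj\cE$. By \eqref{mom}, $\nu_1(U^2)=\xi(\hat KU^2)\le C$. The Cauchy--Schwarz inequality then gives
\[
\|\nu-\nu_1\|_U\le H(\nu,\nu_1)\big(2\nu(U^2)+2\nu_1(U^2)\big)^{1/2}\le C\sqrt\cE .
\]
Since $\nu_j-\nu_{j+1}=(1-\beta)^j(\nu-\nu_1)\hat K^j$, summing \eqref{mix} gives $\|\nu_j-\hat\nu\|_U\le Ce^{-cj}\sqrt\cE$. The case $j=0$ implies the first inequality in \eqref{erg1}. For the second, note that
\[
H^2(\nu,\hat\nu)\le2H^2(\nu,\nu_j)+2\|\nu_j-\hat\nu\|_1\le Cj\cE+Ce^{-cj},
\]
and take $j=\lceil\ell/c\rceil$.

\medskip\noindent
\textit{Step 3: the advantage.} The resolvent identity gives $V=\sum_{j\ge1}(1-\beta)^{j-1}K^jr^\pi$. By \eqref{mix} and the boundedness of $r^\pi$,
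\[
|V(x)-V(0)|\le C\sum_{j\ge1}\min\big(1,e^{-cj}U(x)\big)\le C(1+|x|).
\]
The function $V-V(0)$ solves $(\G-\beta)(V-V(0))=\beta V(0)-r^\pi$, and $|\beta V(0)|\le\Lambda'$. The interior Schauder estimate on $B_1(x)$ gives $|\nabla V(x)|+|\nabla^2V(x)|\le C(1+|x|)$, uniformly in $\beta\le1$. Since $f=r^{\hat\pi}-r^\pi+(\hat\G-\G)V$, we obtain
\[
|f(x)|\le C(1+|x|)\,\delta(x).
\]
With \eqref{gap} and \eqref{erg1}, this proves the first bound in \eqref{erg2}.

For the second, split $f$ at $|x|=\ell/\epsilon$. In the outer region, $|f|\le CU\le Ce^{-\ell}U^2$, so this region contributes at most $C\cE$ by \eqref{mom}. The inner part of $f$ has supremum at most $C\ell$ and $L^2(\nu)$ norm at most $C\ell\sqrt\cE$. By \eqref{com} and \eqref{erg1}, it contributes at most $C\cE(\ell^{3/2}+\ell^2)\le C\cE\ell^2$. \qed

\end{document}
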